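\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\rzs}{R_{Z_\Sigma}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Information-Theoretic Secure Aggregation over\\ All Regular Graphs of Girth at Least Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological secure aggregation (TSA), every user of a network broadcasts one message, recovers the sum of its neighbors' inputs, and learns nothing else about them. On a $d$-regular graph with $d\ge2$, the communication, individual key and source key rates are at least $1$, $1$ and $d$. Zhang \emph{et al.} showed that these bounds are tight for rings, prisms and complete graphs, and asked for which other graphs they are tight. We prove that they describe the optimal rate region of \emph{every} $d$-regular graph of girth at least six, over \emph{every} finite field. The same holds at girth five if no two-edge path lies on $d-1$ five-cycles. The scheme is vector linear, has zero error and perfect security, and approaches the optimal key rates as the input length grows. The earlier scalar design cannot give this result, because it fails on every graph with a cut vertex. We also show that four-cycles cannot be allowed in general. For each $d\ge3$, some bipartite $d$-regular graph of girth four violates both key rate limits, and the worst-case source key rate at girth four is $d+1-O(d^{-1/2})$. At girth five it is always at most $d+1/d$.
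\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL), users train a common model by exchanging updates computed from private data~\cite{mcmahan}. When there is no server, each user combines the updates of its neighbors in a communication graph. Individual updates can disclose the underlying data, so only their sum should be revealed. Secure aggregation (SA) provides this guarantee by adding correlated masks to the updates, as in the protocol of Bonawitz \emph{et al.}~\cite{bonawitz}.

Information-theoretic SA asks how much communication and secret key are needed when no leakage is permitted. Zhao and Sun~\cite{zs-dropout,zs-sum} developed this question for a single server. Later work treats, among other models, hierarchical networks~\cite{hsa} and fully connected networks without a server~\cite{dsa}. The work closest to ours is that of Zhang, Li, Yu, Wan, Sun, Ji and Caire~\cite{tsa}, who introduced \emph{topological secure aggregation} (TSA) on general graphs. For $d$-regular graphs they gave the bounds $R_X\ge1$, $R_Z\ge1$ and $\rzs\ge d$ on the communication, individual key and source key rates. They met these bounds on rings, prisms and complete graphs, over suitably chosen fields. Their keys come from the kernel of the adjacency matrix with a modified diagonal, and are found using the symmetry of these graphs. They left open which regular graphs have this extremal rate region. A subsequent paper~\cite{pairwise} determines the communication rate of rings in a different model, where only pairwise keys are available.

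In this paper we show that a local condition is enough. Every $d$-regular graph of girth at least six has the extremal region, whatever its size and whatever the field. No symmetry, expansion or higher connectivity is required. The proof also covers graphs of girth five in which no two-edge path lies on the largest possible number of five-cycles. In the other direction, we give graphs of girth four on which no scheme, linear or not, approaches the bounds. The remaining graphs of girth five are settled only to within $1/d$ in the key rates.

Our scheme keeps the additive masking and the principle of key neutralization from~\cite{tsa}, but builds the keys in stages, so that each stage only requires solving linear equations. Canceling signals along several routes over a long block, at a bounded loss, is in the spirit of aligned interference neutralization~\cite{gou}. Our coefficients come from a bilinear variant of orthogonal representations of graphs, whose generic properties were studied by Lov\'asz, Saks and Schrijver~\cite{lss}. The proofs use no result from these two papers.

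\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $X_I=(X_i)_{i\in I}$, and abbreviate $I\setminus\{i\}$ to $I\setminus i$. Angle brackets denote linear span, $\im$ is the image of a linear map, and $e_i$ is a standard basis vector. The girth of a graph is the length of its shortest cycle. Entropies are in $q$-ary units.

\section{Problem Formulation}
\label{sec:model}

We use the model of~\cite{tsa}. The users are the vertices $[K]$ of a simple, connected, $d$-regular graph $\Gc$, where $d\ge2$ throughout. User $k$ has neighbor set $\Nc_k$, and $\Nb_k=\Nc_k\cup\{k\}$. The inputs $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$. A trusted dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols and gives User $k$ a function $Z_k$ of it with $L_Z$ symbols. The tuple $Z=(Z_1,\dots,Z_K)$ is independent of the inputs.

\textbf{Communication protocol.} User $k$ sends the same message $X_k$, of $L_X$ symbols, to all its neighbors, where
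\begin{equation}
H(X_k\mid W_k,Z_k)=0 .
\end{equation}

\textbf{Goal.} Let $Y_k=\sum_{i\in\Nc_k}W_i$. Since User $k$ has $W_k$, computing the sum over $\Nb_k$ is the same as computing $Y_k$. We require
\begin{equation}
\label{eq:recovery}
H(Y_k\mid X_{\Nc_k},W_k,Z_k)=0,\qquad k\in[K].
\end{equation}

\textbf{Security model.} Users follow the protocol and do not collude. What User $k$ sees must reveal only $Y_k$ about its neighbors' inputs:
\begin{equation}
\label{eq:security}
I(X_{\Nc_k};W_{\Nc_k}\mid Y_k,W_k,Z_k)=0,\qquad k\in[K].
\end{equation}

A scheme with these properties achieves $(R_X,R_Z,\rzs)=(L_X,L_Z,L_{Z_\Sigma})/L$. As in~\cite{tsa}, the optimal rate region $\Rc^*$ is the closure of the set of achievable triples. The field $\F_q$ is fixed, and $L$ is arbitrary.

\section{Main Result}
\label{sec:main}

Our hypothesis on the graph is the following.
\begin{quote}
\textbf{(P)} $\Gc$ has girth at least five, and for every vertex $t$, each vertex at distance two from $t$ has a neighbor at distance three from $t$.
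\end{quote}
In a graph of girth at least five, a path $t,x,z$ lies on one five-cycle for each $w\in\Nc_z\setminus x$ at distance two from $t$. The second part of (P) therefore says that no two-edge path lies on the maximum number $d-1$ of five-cycles. Every graph of girth at least six satisfies (P).

\begin{theorem}
\label{thm:main}
\emph{Let $\F_q$ be any finite field. Let $\Gc$ be a $d$-regular graph of girth at least six or, more generally, one that satisfies (P). Then}
\begin{equation}
\label{eq:region}
\Rc^*=\{(R_X,R_Z,\rzs):R_X\ge1,\ R_Z\ge1,\ \rzs\ge d\}.
\end{equation}
\emph{More precisely, for every integer $T\ge2$ a linear scheme achieves}
\begin{equation}
\label{eq:rates}
(R_X,R_Z,\rzs)=\Big(1,\ \frac{T+1}{T-1},\ d\,\frac{T+1}{T-1}\Big).
\end{equation}
\end{theorem}

The second theorem bounds the cost of shorter cycles.

\begin{theorem}
\label{thm:short}
\emph{The following hold over every finite field.}
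\begin{itemize}
\item[(a)] \emph{Every $d$-regular graph has $(1,2,d+1)\in\Rc^*$. If its girth is at least five, then $(1,1+\frac1d,d+\frac1d)\in\Rc^*$.}
\item[(b)] \emph{For every $d\ge3$ there is a bipartite $d$-regular graph of girth four on which every point of $\Rc^*$ has $R_Z\ge1+\frac1{12d}$ and $\rzs\ge d+\frac1{12d}$.}
\item[(c)] \emph{For every $d\ge4$ there is a bipartite $d$-regular graph of girth four on which every point of $\Rc^*$ has $\rzs\ge d+1-8/\sqrt d$.}
\end{itemize}
\end{theorem}

Theorem~\ref{thm:short}(a) is proved in Section~\ref{sec:examples}, the achievability part of Theorem~\ref{thm:main} in Section~\ref{sec:scheme}, and all lower bounds in Section~\ref{sec:converse}. We first comment on the results.

1) \emph{Graphs covered:} For each $d\ge4$, the only graph in the theorem of~\cite{tsa} is the complete graph. Theorem~\ref{thm:main} gives infinitely many graphs of each degree. It includes all rings with $K\ge6$, all incidence graphs of finite projective planes, and graphs of girth five such as the dodecahedron. Prisms and complete graphs have region~\eqref{eq:region} by~\cite{tsa} but do not satisfy (P), so (P) is not necessary.

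2) \emph{Role of the girth:} For large $d$, the worst excess of the optimal source key rate over $d$ tends to $1$ at girth four. It is at most $1/d$ at girth five, and it is zero from girth six on. For every $d\ge3$, the least girth that forces~\eqref{eq:region} is thus five or six. Among bipartite graphs it is exactly six.

3) \emph{Limits of the scalar design:} In the framework of~\cite{tsa}, $L=1$, each $Z_k$ is one linear form in a uniform source key, $X_k=W_k+Z_k$, and
\begin{equation}
\label{eq:scalar}
\alpha_kZ_k+\sum\nolimits_{i\in\Nc_k}Z_i=0,\qquad k\in[K],
\end{equation}
for some scalars $\alpha_k$. No choice of field or coefficients in that framework yields Theorem~\ref{thm:main}, by the next statement, proved in Section~\ref{sec:converse}.

\begin{proposition}
\label{prop:scalar}
\emph{If $\Gc$ has a cut vertex, no such scalar scheme is secure over any finite field. For every $d\ge3$, there are $d$-regular graphs of girth at least six with a cut vertex.}
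\end{proposition}

\section{Motivating Examples}
\label{sec:examples}

We describe linear schemes by subspaces. Let $\F$ be the algebraic closure of $\F_q$. In the next lemma, $S$ stands for the linear forms in the source key, $U_k$ for those known to User $k$, and $h_k$ for its mask.

\begin{lemma}
\label{lem:linear}
\emph{Let $S$ be a finite-dimensional $\F$-space, $U_k\subseteq S$ subspaces, and $h_k:\F^n\to U_k$ linear maps. Suppose that for all $k$,}
\begin{align}
\text{[Recovery]}\qquad&\im\Big(\sum\nolimits_{i\in\Nc_k}h_i\Big)\subseteq U_k,\label{eq:linrec}\\
\text{[Security]}\qquad&\dim\Big(U_k+\sum\nolimits_{i\in\Nc_k}\im h_i\Big)-\dim U_k\ge(d-1)n.\label{eq:linsec}
\end{align}
\emph{Then $(1,\max_k\dim U_k/n,\dim S/n)$ is achievable over $\F_q$.}
\end{lemma}

\begin{IEEEproof}
Fix bases of $S$ and of each $U_k$. The finitely many coordinates involved lie in some $\F_{q^m}$, and ranks over $\F_{q^m}$ equal ranks over $\F$. Take $L=mn$ and identify $\F_q^L$ additively with $\F_{q^m}^n$. Let $Z_\Sigma$ be uniform on $\F_{q^m}^{\dim S}$, and read coordinate vectors as linear forms in $Z_\Sigma$. The key $Z_k$ lists the values of the basis of $U_k$. The mask $M_k$ lists the values of $h_k(e_1),\dots,h_k(e_n)$, and $X_k=W_k+M_k$.

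By~\eqref{eq:linrec}, $Z_k$ determines $\sum_{i\in\Nc_k}M_i$, which gives~\eqref{eq:recovery}. By~\eqref{eq:linsec}, given $Z_k$, the tuple $M_{\Nc_k}$ is uniform on an affine space of dimension at least $(d-1)n$. This must be the space of all tuples with the known sum. Hence, given $Z_k$ and all inputs, the law of $X_{\Nc_k}$ depends only on $(Y_k,Z_k)$. This gives~\eqref{eq:security}.
\end{IEEEproof}

\begin{example}[Any regular graph]
\label{ex:any}
Take $n=1$ and $S=\F^{d+1}$. Choose mask vectors $h_1,\dots,h_K\in S$ any $d+1$ of which are independent, for instance Vandermonde vectors. Put $U_k=\spn{h_k,\sum_{i\in\Nc_k}h_i}$. The left side of~\eqref{eq:linsec} is $(d+1)-2$, so $(1,2,d+1)$ is achievable.\hfill$\lozenge$
\end{example}

In this example, half of each key serves only for decoding. The next example reuses the decoding keys as masks.

\begin{example}[Girth at least five]
\label{ex:five}
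Let $S=S_0\oplus\dots\oplus S_T$ with $\dim S_\tau=d^2+1$, and write $S_{<\tau}=\bigoplus_{j<\tau}S_j$. Choose $\eta_1^\tau,\dots,\eta_K^\tau\in S_\tau$ with any $d^2+1$ independent. Choose linear functionals $p_1,\dots,p_K$ on $\F^d$ with any $d$ independent. Let $(\phi_{kx})_{x\in\Nc_k}$ be the basis of $\F^d$ dual to $(p_x)_{x\in\Nc_k}$.

\textbf{Secret key design.} Put $m_{kx}^0=\eta_x^0$ for $x\in\Nc_k$. For $\tau=1,\dots,T$, choose a linear map $h_k^\tau:\F^d\to S$ as follows. It maps $\ker p_k$ onto the span of the differences $m_{kx}^{\tau-1}-m_{kx'}^{\tau-1}$, and it sends one vector on which $p_k$ equals $1$ to $\eta_k^\tau$. Then put
\[
m_{kx}^\tau=\sum\nolimits_{i\in\Nc_k}h_i^\tau(\phi_{kx})\ \in\ \eta_x^\tau+S_{<\tau}.
\]
Let $U_k$ be spanned by the $(d+1)(T+1)$ vectors $\eta_k^\tau$ and $m_{kx}^\tau$.

\textbf{Message design.} Use $h_k=(h_k^1,\dots,h_k^T)$, so that $n=dT$.

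\textbf{Proof of recovery.} The $m_{kx}^\tau$ span the image of $\sum_{i\in\Nc_k}h_i^\tau$.

\textbf{Proof of security.} Fix User $t$. The images of its neighbors' masks contain the $(d-1)n$ vectors $m_{xz}^\tau-m_{xt}^\tau$, where $x\in\Nc_t$, $z\in\Nc_x\setminus t$ and $0\le\tau<T$. Consider them together with the generators of $U_t$. Those with index $\tau$ lie in $S_{<\tau+1}$, and their components in $S_\tau$ are $\eta_z^\tau-\eta_t^\tau$ and $\eta_u^\tau$, $u\in\Nb_t$. By the girth assumption the vertices $z$ and $u$ are all distinct, so these components are independent. The whole family is therefore independent, and~\eqref{eq:linsec} holds.

As $T\to\infty$, the rates tend to $(1,1+\frac1d,d+\frac1d)$.\hfill$\lozenge$
\end{example}

The two examples prove Theorem~\ref{thm:short}(a). Each stage of Example~\ref{ex:five} spends $d+1$ key symbols on $d$ input symbols. To remove the gap, we will mask $d+1$ symbols per stage and arrange that one symbol of the received mask sum is already known to the receiver.

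\section{Achievable Scheme}
\label{sec:scheme}

Assume (P) and fix $T\ge2$. Section~\ref{sec:framework} builds the scheme from coefficients satisfying three conditions, and Section~\ref{sec:coeff} shows that such coefficients exist. The stages are part of the dealer's offline computation. Each user still broadcasts once.

\subsection{The Staged Linear Design Framework}
\label{sec:framework}

Let $E=\F^{d+1}$. A \emph{frame} assigns to each user a linear functional $p_k$ on $E$ and a vector $v_k\in E$ such that, for every $k$,
\begin{equation}
\label{eq:frame}
p_i(v_k)=0\ \ (i\in\Nc_k),\qquad
(p_i)_{i\in\Nc_k}\text{ and }(v_i)_{i\in\Nc_k}\text{ are linearly independent families.}
\end{equation}
Thus $(v_i)_{i\in\Nc_k}$ is a basis of $\ker p_k$. The mask sum received by User $k$ will be neutralized in the direction $v_k$. For $t\in\Nc_x$, let
\[
\Phi_{xt}=\bigcap\nolimits_{z\in\Nc_x\setminus t}\ker p_z .
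\]
This space has dimension two and meets $\ker p_t$ in $\spn{v_x}$. Choose $\phi_{xt}\in\Phi_{xt}$ with $p_t(\phi_{xt})=1$. Then $v_x$ and the $\phi_{xt}$, $t\in\Nc_x$, form a basis of $E$.

A \emph{gain vector} $\beta$ assigns a nonzero $\beta_{zw}\in\F$ to every ordered pair of adjacent users. Given a frame and a gain vector, define linear maps $b_z:\ker p_z\to\F^K$ and vectors $r_{xt}\in\F^K$ by
\begin{equation}
\label{eq:r}
b_z(v_w)=\beta_{zw}e_w\ \ (w\in\Nc_z),\qquad
r_{xt}=\sum\nolimits_{z\in\Nc_x\setminus t}b_z(\phi_{xt}).
\end{equation}

Let $S=S_0\oplus\dots\oplus S_T$, now with $\dim S_\tau=d(d+1)$, and keep the notation $S_{<\tau}$. Let $\Bc_t$ be the set of vertices within distance two of $t$. By the girth assumption, $|\Bc_t|=d^2+1$. The scheme uses the following coefficients:
\begin{itemize}
\item a frame for each stage $\tau\in[T]$;
\item gain vectors $\beta^1,\dots,\beta^{T+1}$, where all entries of $\beta^1$ equal $1$;
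\item linear maps $\eta^\tau:\F^K\to S_\tau$ for $0\le\tau\le T$.
\end{itemize}
Write $\eta_k^\tau=\eta^\tau(e_k)$ and $D_t^\tau=\spn{\eta_u^\tau:u\in\Bc_t}$. Let $r_{xt}^\tau$ be given by~\eqref{eq:r} for the frame of stage $\tau$ and the gain vector $\beta^\tau$. We require, for every user $t$,
\begin{align}
\dim D_t^\tau&=d^2+1, &&0\le\tau\le T,\tag{C1}\label{C1}\\
D_t^{\tau-1}+\spn{\eta^{\tau-1}(r_{xt}^\tau):x\in\Nc_t}&=S_{\tau-1}, &&1\le\tau\le T,\tag{C2}\label{C2}\\
\sum\nolimits_{x\in\Nc_t}\beta_{xt}^{\tau+1}\,\eta^{\tau-1}(r_{xt}^\tau)&\in D_t^{\tau-1}, &&1\le\tau\le T.\tag{C3}\label{C3}
\end{align}

\textbf{Secret key design.} At stage $\tau=0,\dots,T$ we construct key spaces $U_k^\tau$, and vectors $c_{xt}^{\tau+1}$ for adjacent $x,t$. Put $U_k^{-1}=0$ and $P_t^\tau=\sum_{u\in\Nb_t}U_u^\tau$. The construction maintains
\begin{align}
U_x^\tau&=U_x^{\tau-1}+\spn{\eta_x^\tau}+\spn{c_{xt}^{\tau+1}:t\in\Nc_x},\tag{I1}\label{I1}\\
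c_{xt}^{\tau+1}&\in\beta_{xt}^{\tau+1}\eta_t^\tau+S_{<\tau},\tag{I2}\label{I2}\\
\sum\nolimits_{x\in\Nc_t}c_{xt}^{\tau+1}&\in U_t^\tau,\tag{I3}\label{I3}\\
P_t^\tau&=S_{<\tau}\oplus D_t^\tau.\tag{I4}\label{I4}
\end{align}
For $\tau=0$, take $c_{xt}^1=\eta_t^0$ and $U_x^0=\spn{\eta_u^0:u\in\Nb_x}$. All four properties hold.

Let $\tau\ge1$, assume the properties for earlier stages, and use the frame of stage $\tau$. Choose $a_k\in E$ with $p_k(a_k)=1$, and define a linear map $h_k^\tau:E\to S$ by
\begin{equation}
\label{eq:mask}
h_k^\tau(a_k)=\eta_k^\tau,\qquad h_k^\tau(v_t)=c_{kt}^\tau\ \ (t\in\Nc_k).
\end{equation}
Put
\begin{equation}
\label{eq:key}
m_{xt}=\sum\nolimits_{i\in\Nc_x}h_i^\tau(\phi_{xt}),\qquad
U_x^\tau=U_x^{\tau-1}+\spn{\eta_x^\tau}+\spn{m_{xt}:t\in\Nc_x}.
\end{equation}
Then $\im h_k^\tau\subseteq U_k^\tau$. By~\eqref{I2} for stage $\tau-1$, the restriction of $h_z^\tau$ to $\ker p_z$ agrees with $\eta^{\tau-1}\circ b_z$ modulo $S_{<\tau-1}$. Therefore
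\begin{equation}
\label{eq:residual}
g_{xt}:=m_{xt}-h_t^\tau(\phi_{xt})=\sum\nolimits_{z\in\Nc_x\setminus t}h_z^\tau(\phi_{xt})\ \in\ \eta^{\tau-1}(r_{xt}^\tau)+S_{<\tau-1}.
\end{equation}
Since $p_t(\phi_{xt})=1$, this also gives $m_{xt}\in\eta_t^\tau+S_{<\tau}$.

The space $P_t^\tau$ contains $P_t^{\tau-1}=S_{<\tau-1}\oplus D_t^{\tau-1}$ and all $g_{xt}$, $x\in\Nc_t$. By~\eqref{eq:residual} and~\eqref{C2}, it contains $S_{<\tau}$. It lies in $S_{<\tau+1}$, and its projection to $S_\tau$ is $D_t^\tau$. This proves~\eqref{I4}.

By~\eqref{eq:residual} and~\eqref{C3}, the vector $\sum_x\beta_{xt}^{\tau+1}g_{xt}$ lies in $S_{<\tau-1}\oplus D_t^{\tau-1}=P_t^{\tau-1}$. We can thus write
\[
\sum\nolimits_{x\in\Nc_t}\beta_{xt}^{\tau+1}g_{xt}=\sum\nolimits_{u\in\Nb_t}\xi_{ut},\qquad \xi_{ut}\in U_u^{\tau-1}.
\]
Define
\begin{equation}
c_{xt}^{\tau+1}=\beta_{xt}^{\tau+1}m_{xt}-\xi_{xt}.
\end{equation}
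Property~\eqref{I2} is immediate, and~\eqref{I1} follows from~\eqref{eq:key} because the gains are nonzero. Finally,
\[
\sum\nolimits_{x\in\Nc_t}c_{xt}^{\tau+1}=\xi_{tt}+\sum\nolimits_{x\in\Nc_t}\beta_{xt}^{\tau+1}h_t^\tau(\phi_{xt})\ \in\ U_t^\tau,
\]
which is~\eqref{I3}. This completes the induction.

User $k$ receives $U_k=U_k^T$. By~\eqref{I1}, \eqref{I2} and~\eqref{C1}, $U_k^\tau$ projects onto a subspace of $S_\tau$ of dimension $d+1$, and
\begin{equation}
\label{eq:dims}
\dim U_k=(d+1)(T+1),\qquad \dim S=d(d+1)(T+1).
\end{equation}

\textbf{Message design.} We discard the first mask and apply Lemma~\ref{lem:linear} to $h_k=(h_k^2,\dots,h_k^T)$. Then $n=(d+1)(T-1)$, and~\eqref{eq:dims} gives the rates~\eqref{eq:rates}.

\textbf{Input sum recovery.} For $\tau\in[T]$, the map $\sum_{i\in\Nc_k}h_i^\tau$ sends each $\phi_{kt}$ to $m_{kt}\in U_k^\tau$. It sends $v_k$ to $\sum_{i\in\Nc_k}c_{ik}^\tau$, which lies in $U_k^{\tau-1}$ by~\eqref{I3}. Its image is therefore in $U_k$, and~\eqref{eq:linrec} holds.

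\textbf{Security.} Fix User $t$ and put $Q^\tau=\sum_{x\in\Nc_t}\im h_x^\tau$. For $x\in\Nc_t$, \eqref{I1} and~\eqref{eq:mask} show that
\[
U_x^{T-1}\subseteq\spn{\eta_x^0}+Q^1+\dots+Q^T .
\]
Since $\eta_x^0\in U_t$, the space $U_t+Q^1+\dots+Q^T$ contains $U_t+P_t^{T-1}$. By~\eqref{I4}, $P_t^{T-1}$ lies in $S_{<T}$ and has dimension $d(d+1)(T-1)+d^2+1$. The projection of $U_t$ to $S_T$ supplies $d+1$ further dimensions. Hence
\begin{align}
\dim(U_t+Q^1+\dots+Q^T)-\dim U_t
&\ge d(d+1)(T-1)+d^2+1+(d+1)-(d+1)(T+1)\notag\\
&=(d-1)n+d(d-1).\label{eq:count}
\end{align}
Modulo $U_t$, each of the $d$ maps $h_x^1$ has rank at most $d$, because $h_x^1(v_t)=\eta_t^0\in U_t$. These maps also sum to zero modulo $U_t$, by the recovery argument. So $Q^1$ contributes at most $d(d-1)$ to~\eqref{eq:count}. Removing it leaves~\eqref{eq:linsec}.

\subsection{Specification of the Coefficients}
\label{sec:coeff}

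The gains of each stage are dictated by the previous stage, so we cannot assume that they are generic. The next lemma shows that a fresh frame compensates for this. Let $\pi_t:\F^K\to\F^K$ set the coordinates in $\Bc_t$ to zero. Changing $\phi_{xt}$ by a multiple of $v_x$ changes $r_{xt}$ by a multiple of $e_x$, so $\pi_tr_{xt}$ does not depend on the choice of $\phi_{xt}$.

\begin{lemma}
\label{lem:frame}
\emph{Assume (P). For every gain vector there is a frame such that, for every $t$, any $d-1$ of the vectors $\pi_tr_{xt}$, $x\in\Nc_t$, are linearly independent.}
\end{lemma}

\begin{IEEEproof}
We repeatedly use that two distinct vertices have at most one common neighbor.

The tuple $p=(p_k)_{k\in[K]}$ determines a frame up to rescaling of the $v_k$. Rescaling $v_w$ multiplies coordinate $w$ of all $r_{xt}$ by the same nonzero constant, and affects none of the properties below. We may thus take $v_k$ to be the vector of signed maximal minors of the matrix with rows $p_i$, $i\in\Nc_k$. Frames then form a Zariski open subset $\Omega$ of the affine space of all $p$. The auxiliary vectors used below solve linear systems of constant rank on $\Omega$, so they can be chosen locally as regular functions of $p$. Each property we impose is a linear independence or nonvanishing condition on such vectors, and is open. Finitely many nonempty open subsets of an affine space over $\F$ have a nonempty open intersection. It therefore suffices to verify each property at one point, after which we may assume it.

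\emph{Step 1: $\Omega$ is nonempty.} Fix $z$ and $p_z\ne0$. The sets $\Nc_u\setminus z$, $u\in\Nc_z$, are pairwise disjoint. Given any nonzero vector of $\ker p_z$, we can choose the $p_i$, $i\in\Nc_u\setminus z$, to complete $p_z$ to a basis of its annihilator. So the lines $\spn{v_u}\subseteq\ker p_z$, $u\in\Nc_z$, can be prescribed separately. In particular, $(v_u)_{u\in\Nc_z}$ is independent on a nonempty open set. Intersecting over $z$ gives~\eqref{eq:frame}, since $v_k\ne0$ means that $(p_i)_{i\in\Nc_k}$ is independent.

\emph{Step 2: full support.} For a path $t,x,z$, let $V_{zx}=\spn{v_w:w\in\Nc_z\setminus x}$. This is a hyperplane of $\ker p_z$ that does not contain $v_x$. Since $v_x\in\Phi_{xt}\subseteq\ker p_z$, the intersection $\Phi_{xt}\cap V_{zx}$ is a line $\spn{\omega_{txz}}$ different from $\spn{v_x}$. In particular $p_t(\omega_{txz})\ne0$. We claim that we may assume, for all paths $t,x,z$:
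\begin{quote}
(A) In the basis $(v_w)_{w\in\Nc_z\setminus x}$, all coefficients of $\omega_{txz}$ are nonzero.
\end{quote}
This is clear for $d=2$. For $d\ge3$, if the coefficient of $v_w$ vanishes, then the square matrix
\[
\big[p_i(v_u)\big],\qquad i\in\Nc_x\setminus\{t,z\},\quad u\in\Nc_z\setminus\{x,w\},
\]
is singular. Its determinant is a nonzero polynomial in $p$. Indeed, take $(p_i)_{i\in\Nc_x}$ independent, and prescribe these $v_u$ as in Step~1 to make the matrix diagonal and nonsingular.

\emph{Step 3: pivots.} Let $w,y$ be adjacent. In any frame, choose a functional $p'$ with $p'(v_w)=1$ and $p'(v_u)=0$ for $u\in\Nc_y\setminus w$. Choose $\psi\in\Phi_{wy}$ with $p_y(\psi)=1$ and $p'(\psi)=0$, so that $\Phi_{wy}=\spn{v_w,\psi}$. The \emph{pivot at $(w,y)$} with parameter $\lambda\in\F$ is the replacement
\[
p_y\mapsto p_y+\lambda p',\qquad v_w\mapsto v_w-\lambda\psi,
\]
with every other functional and vector unchanged. It preserves all the equations in~\eqref{eq:frame}. It preserves the independence conditions for all but finitely many $\lambda$, and we use only such values.

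\emph{Step 4: distinct lines.} We claim that we may also assume:
\begin{quote}
(B) For distinct $z,z'\in\Nc_x\setminus t$, the vectors $\omega_{txz}$ and $\omega_{txz'}$ are not proportional.
\end{quote}
Take a frame satisfying (A), and suppose both vectors span the same line $\spn\omega$. Choose $w\in\Nc_z\setminus x$ and $y\in\Nc_w\setminus z$, and pivot at $(w,y)$ with $\lambda\ne0$. We have $y\notin\Nc_x$ and $w\notin\Nc_{z'}$. Hence $\Phi_{xt}$ and $V_{z'x}$ do not change, and they still meet in $\spn\omega$.

Put $V'=\spn{v_u:u\in\Nc_z\setminus\{x,w\}}$. Before the pivot, $\omega\in V_{zx}\setminus V'$ by (A). Applying (A) to the path $y,w,z$ shows that $\Phi_{wy}$ contains a vector with nonzero coefficient on $v_x$. Hence $\psi\notin V_{zx}$. The pivot replaces $V_{zx}$ by $V'+\spn{v_w-\lambda\psi}$, which meets the old $V_{zx}$ only in $V'$, and so does not contain $\omega$. The two lines are now different, which proves the claim.

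\emph{Step 5: independence.} Fix $t$. For $x\in\Nc_t$ and $z\in\Nc_x\setminus t$, put $\rho_z=\pi_tb_z(\omega_{txz})$. By (A), its support is $\Nc_z\setminus\Bc_t$, which is nonempty by (P). For fixed $x$, these supports are disjoint. So the $d-1$ vectors $\rho_z$, $z\in\Nc_x\setminus t$, are independent. The vector $\phi_{xt}-\omega_{txz}/p_t(\omega_{txz})$ is a multiple of $v_x$, and $\pi_tb_z(v_x)=0$. Thus
\begin{equation}
\label{eq:poles}
\pi_tr_{xt}=\sum_{z\in\Nc_x\setminus t}\frac{\rho_z}{p_t(\omega_{txz})}.
\end{equation}

Let $x_1,\dots,x_{d-1}$ be distinct neighbors of $t$. We show by induction on $j\le d-1$ that $\pi_tr_{x_1t},\dots,\pi_tr_{x_jt}$ are independent on a nonempty open set. The case $j=0$ is empty. For $j\ge1$, take a frame satisfying (A) and (B) in which the first $j-1$ vectors span a space $J$ of dimension $j-1$. Write $x=x_j$ and pivot at $(x,t)$.

For every $i$, the space $\Phi_{x_it}$ does not involve $p_t$. For $z\in\Nc_{x_i}\setminus t$, the set $\Nc_z\setminus x_i$ does not contain $x$. So all $\omega_{tx_iz}$ and $\rho_z$ can be kept fixed. For $i<j$, the old and the new $p_t$ both have kernel $\spn{v_{x_i}}$ on $\Phi_{x_it}$, and are proportional there. By~\eqref{eq:poles}, $\pi_tr_{x_it}$ is only rescaled, and $J$ does not change. The $j$th vector becomes
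\begin{equation}
\label{eq:moving}
\sum_{z\in\Nc_x\setminus t}\frac{\rho_z}{p_t(\omega_{txz})+\lambda\,p'(\omega_{txz})}.
\end{equation}
The functionals $p_t,p'$ are coordinates on $\Phi_{xt}$. By (B), the denominators in~\eqref{eq:moving} are pairwise nonproportional polynomials in $\lambda$. At most one is constant, and the others have distinct roots. Their reciprocals are therefore linearly independent over $\F$. If~\eqref{eq:moving} lay in $J$ for infinitely many $\lambda$, then all $d-1$ independent vectors $\rho_z$ would lie in $J$. This is impossible, since $\dim J\le d-2$. Some pivot thus makes the first $j$ vectors independent, which completes the induction.

Intersecting over all $t$ and all choices of $x_1,\dots,x_{d-1}$ proves the lemma.
\end{IEEEproof}

\begin{lemma}
\label{lem:coeff}
\emph{Under (P), there are coefficients satisfying \eqref{C1}--\eqref{C3}.}
\end{lemma}

\begin{IEEEproof}
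Start from $\beta^1$. For $\tau=1,\dots,T$, given $\beta^\tau$, make three choices in order.

First choose the frame of stage $\tau$ by Lemma~\ref{lem:frame}. For each $t$, the $e_u$ with $u\in\Bc_t$, together with any $d-1$ of the $r_{xt}^\tau$, form an independent family. Its size is $d^2+1+d-1=\dim S_{\tau-1}$.

Next choose $\eta^{\tau-1}$ so that it maps each of these finitely many families to a basis of $S_{\tau-1}$. This is possible because each requirement is the nonvanishing of a nonzero polynomial. It gives~\eqref{C1} for $\tau-1$ and~\eqref{C2} for $\tau$.

Finally, for each $t$, consider the $d$ vectors $\eta^{\tau-1}(r_{xt}^\tau)$ in the quotient $S_{\tau-1}/D_t^{\tau-1}$. The quotient has dimension $d-1$, and any $d-1$ of the vectors form a basis of it. They therefore satisfy a linear relation with all coefficients nonzero. Take these coefficients as $\beta_{xt}^{\tau+1}$, $x\in\Nc_t$. Gains are indexed by ordered pairs, so the choices for different $t$ do not conflict. This gives~\eqref{C3}.

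After the last step, choose any $\eta^T$ satisfying~\eqref{C1}.
\end{IEEEproof}

Hence~\eqref{eq:rates} is achievable. Letting $T\to\infty$, and padding messages and keys, shows that $\Rc^*$ contains the region~\eqref{eq:region}.

\section{Converse}
\label{sec:converse}

Until the last subsection, the scheme is arbitrary and need not be linear.

\subsection{Proof of $R_X\ge1$, $R_Z\ge1$ and $\rzs\ge d$}

These three bounds are due to~\cite{tsa}, which builds on~\cite{zs-sum}. We prove them in a form that is also needed for Theorem~\ref{thm:short}.

\begin{lemma}
\label{lem:basic}
\emph{For every user $k$:}
\begin{itemize}
\item[(i)] $H(W_k\mid X_k,Z_k)=0$;
\item[(ii)] \emph{if $I\subsetneq\Nc_k$, then $W_I$ is independent of $(X_{\Nc_k},W_k,Z_k)$};
\item[(iii)] $L\le H(X_k)\le H(Z_k)$;
\item[(iv)] $H(Z)\ge(d-1)L+I(Z;X_{\Nc_k},Z_k)\ge(d-1)L+H(Z_k)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
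(i) Fix the keys and all inputs except $W_k$. A neighbor of $k$ decodes a sum containing $W_k$, and its view depends on $W_k$ only through $X_k$. So different values of $W_k$ give different values of $X_k$.

(ii) $W_I$ is independent of $(Y_k,W_k,Z_k)$, because $Y_k$ contains a uniform input outside $I$. Combine this with~\eqref{eq:security}.

(iii) By (i), $L=H(W_k\mid Z_k)\le H(X_k)$. By (ii) at a neighbor of $k$, $X_k$ is independent of $W_k$. Hence $H(X_k)=H(X_k\mid W_k)\le H(Z_k)$.

(iv) Take $I\subset\Nc_k$ of size $d-1$. By (i) and (ii), $H(Z\mid X_{\Nc_k},Z_k)\ge H(W_I\mid X_{\Nc_k},Z_k)=(d-1)L$.
\end{IEEEproof}

Since $H(Z)\le L_{Z_\Sigma}$, parts (iii) and (iv) give the three bounds. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:short}(b) and (c)}

We condition on a set of messages, so that inputs and neighborhood sums become functions of individual keys. For a set $J$ of users, put $\mu(J)=I(X_J;Z)/L$. By Lemma~\ref{lem:basic}(i), $\mu(J)=H(X_J)/L-|J|$. Thus $\mu$ is monotone and subadditive, and $\mu(\{k\})\le H(Z_k)/L-1$.

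\begin{lemma}
\label{lem:cond}
\emph{Fix a set $M$ of users and write $\bar H(\cdot)=H(\cdot\mid X_M)/L$. Then}
\begin{align}
\bar H(W_k,Y_k)&\le H(Z_k)/L &&\text{if }\Nb_k\subseteq M,\label{eq:up}\\
\bar H(W_I\mid W_k)&\ge|I|-\mu(M\setminus\Nb_k) &&\text{if }I\subsetneq\Nc_k.\label{eq:low}
\end{align}
\end{lemma}

\begin{IEEEproof}
Given $X_{\Nb_k}$, the key $Z_k$ determines $W_k$ and then $Y_k$. This gives~\eqref{eq:up}. For~\eqref{eq:low}, put $J=M\setminus\Nb_k$. By Lemma~\ref{lem:basic}(ii),
\[
H(W_I\mid X_M,W_k)\ge H(W_I\mid X_J,X_{\Nc_k},W_k,Z_k)\ge|I|L-I(X_J;Z,W_{\Nb_k}).
\]
The last term equals $I(X_J;Z)$, because $W_{\Nb_k}$ is independent of $(X_J,Z)$.
\end{IEEEproof}

In each part we specify a connected bipartite graph of maximum degree $d$ containing a four-cycle. We extend it to a $d$-regular graph by the usual doubling: take two copies, join each vertex of degree less than $d$ to its copy, and repeat. The result is connected and bipartite, and has girth four.

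\emph{Proof of (b).} Take the complete bipartite graph with sides $A,B$ of size $d$. Replace one edge $ab$, with $a\in A$ and $b\in B$, by a path $a,a',b',b$. Let $M=A\cup B\cup\{a',b'\}$, and put
\[
\varepsilon=\max\nolimits_kH(Z_k)/L-1\ge0,\qquad\delta=2d\varepsilon .
\]
Then $\mu(M\setminus\Nb_k)\le\delta$ for all $k\in M$. Let $\Sigma_A$ and $\Sigma_B$ be the sums of the inputs over $A$ and $B$.

Choose distinct $u,u'\in A\setminus a$. Then $Y_u=Y_{u'}=\Sigma_B$. Since $d\ge3$, \eqref{eq:low} at a common neighbor gives $\bar H(W_u,W_{u'})\ge2-\delta$. By submodularity and~\eqref{eq:up},
\[
\bar H(\Sigma_B)\le\bar H(W_u,\Sigma_B)+\bar H(W_{u'},\Sigma_B)-\bar H(W_u,W_{u'})\le2\varepsilon+\delta .
\]
The same bound holds for $\Sigma_A$. For $k\in\{a,b\}$, \eqref{eq:low} at a neighbor gives $\bar H(W_k)\ge1-\delta$, so~\eqref{eq:up} gives $\bar H(Y_k\mid W_k)\le\varepsilon+\delta$. Now
\[
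W_b=\Sigma_B-Y_a+W_{a'},\qquad W_{b'}=Y_b-\Sigma_A+W_a .
\]
It follows that
\[
\bar H(W_{b'}\mid W_a,W_{a'})\le\bar H(Y_a\mid W_a)+\bar H(\Sigma_B)+\bar H(Y_b\mid W_b)+\bar H(\Sigma_A)\le6\varepsilon+4\delta .
\]
By~\eqref{eq:low} with $k=a'$ and $I=\{a,b'\}$, the left side is at least $1-\delta$. Hence $1\le(10d+6)\varepsilon\le12d\varepsilon$. Finally, $R_Z\ge1+\varepsilon$, and $\rzs\ge d+\varepsilon$ by Lemma~\ref{lem:basic}(iv).\hfill$\blacksquare$

\emph{Proof of (c).} Let $s=\lfloor\sqrt d\rfloor\ge2$. Take the complete bipartite graph with sides $A,B$ of sizes $d$ and $d-1$. Split $A$ into classes $A_1,\dots,A_s$, each of size at least $s$. Add vertices $C=\{c_1,\dots,c_s\}$, and join $c_j$ to all of $A_j$. Add one more vertex $o$ adjacent to all of $C$. Let $M=A\cup B\cup C$ and
\[
\theta=H(Z)/L-(d-1).
\]
It suffices to show $\theta\ge2-8/\sqrt d$, so assume $\theta\le2$.

By Lemma~\ref{lem:basic}(iv), $H(Z_k)/L\le\theta$ and $\mu(\Nc_k)\le\theta$ for all $k$. Each of $A,B,C$ lies in a neighborhood, so $\mu$ is at most $2$ on each. Applying~\eqref{eq:low} at a vertex of $B$ and at $o$ gives
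\[
\bar H(W_A)\ge d-5,\qquad\bar H(W_C)\ge s-4 .
\]
All users in $A_j$ compute $\sigma_j=W_{c_j}+\sum_{i\in B}W_i$. The $\sigma_j$ and the single sum over $B$ determine $W_C$, so $\sum_j\bar H(\sigma_j)\ge s-5$. By~\eqref{eq:up},
\[
\bar H(W_{A_j})\le\bar H(\sigma_j)+|A_j|\big(\theta-\bar H(\sigma_j)\big)\le|A_j|\theta-(s-1)\bar H(\sigma_j).
\]
Summing over $j$ gives $d-5\le d\theta-(s-1)(s-5)$. Since $\sqrt d-1\le s\le\sqrt d$, we conclude that $\theta\ge1+(s^2-6s)/d\ge2-8/\sqrt d$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:scalar}}

The argument is a discrete Green identity. Regard the keys in~\eqref{eq:scalar} as vectors in the space of linear forms. Let $k$ be a cut vertex, $C$ a component of $\Gc-k$, and $I=\Nc_k\cap C$. Then $I$ is a nonempty proper subset of $\Nc_k$. In the exterior square, \eqref{eq:scalar} gives $\sum_{i\in\Nc_u}Z_u\wedge Z_i=0$ for every $u$. Sum this over $u\in C$. The two terms from each edge inside $C$ cancel, leaving
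\[
\Big(\sum\nolimits_{u\in I}Z_u\Big)\wedge Z_k=0 .
\]
In a secure scheme $Z_k\ne0$, by Lemma~\ref{lem:basic}(iii). So $\sum_{u\in I}Z_u$ is a multiple of $Z_k$, and User $k$ can compute $\sum_{u\in I}W_u$. This contradicts Lemma~\ref{lem:basic}(ii).

For the second assertion, we use the fact that finite $d$-regular graphs of arbitrarily large girth exist for every $d\ge3$~\cite{sachs}. Take a connected one of girth at least six, and delete an edge that lies on a cycle. Take $\lfloor d/2\rfloor$ copies of the result, and join a new vertex to the ends of all the deleted edges. If $d$ is odd, take two copies of this graph and join their new vertices. The graph obtained is $d$-regular and has girth at least six, and each new vertex is a cut vertex.\hfill$\blacksquare$

\section{Conclusion}
\label{sec:conclusion}

We determined the optimal rate region of TSA for all regular graphs of girth at least six, and for those of girth five that satisfy (P), over every finite field. The keys are built in stages, and the construction applies to graphs on which the scalar design provably fails. At girth four the extremal region can be unattainable for every $d\ge3$, and for large $d$ almost one additional source key symbol per input symbol can be required. We have not determined whether every regular graph of girth five has the extremal region. The Petersen graph, for example, violates (P), and for it our results give the key rates only to within $1/d$. We also do not know whether the point $(1,1,d)$ in Theorem~\ref{thm:main} is always attained at a finite input length.

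\end{document}
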